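# Perfect Privacy of an $m$-ary Hypothesis: Error Exponents and a Hellinger Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary utility hypothesis is tested from $n$ processed binary observations. Given the utility hypothesis, their distribution must not depend on an $m$-ary privacy hypothesis. The optimal error exponent is determined when $m$ grows linearly with $n$, and is evaluated explicitly for the least favourable sources. It equals the Chernoff information when $m=o(n)$ and vanishes at a sharp threshold of $m/n$. Beyond the threshold, every test is exponentially close to a random guess. Over a wide range of parameters, the threshold is exactly the squared Hellinger distance between the two classes of sources.

## I. Introduction

Privacy in hypothesis testing has been measured by the error exponent of an adversary [1], [2] and by mutual information [3]. Li and Oechtering [1] let a management unit process i.i.d. observations that depend on a binary utility hypothesis and a binary privacy hypothesis. They express the best privacy exponent as an infimum of Chernoff information rates and leave $m$-ary hypotheses open. The stronger requirement of perfect privacy is governed by a rank criterion and a linear program [4], [5]. In the model below, the rank criterion says that some useful information can be released if and only if $n\ge 2m-1$. It does not say how much.

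Without privacy, the error exponent of the utility test is a minimal Chernoff information [6], [1]. A perfectly private test has constant power on each of two composite hypotheses, so it is a similar test [7]. If the privacy hypothesis ranges over an interval of Bernoulli parameters, only trivial tests qualify. If finitely many parameters merge at a point, the constraints of one class become the binomial moment problem studied for $k$-wise independence [8], [9].

In this paper, we ask how many values of the privacy hypothesis can be hidden perfectly, and at what cost to the utility test. To our knowledge this question has not been considered. We first determine the optimal exponent for $m$ proportional to $n$. We then solve the least favourable case, where the Bernoulli parameter is only known to be at most $a$ in one class and at least $b$ in the other. For example, if $0.15\le a<b\le0.85$, the number of observations needed for a reliable test is

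$$n=\frac{(1+o(1))\,m}{H^2(a,b)},\qquad H^2(a,b)=1-\sqrt{ab}-\sqrt{(1-a)(1-b)}.$$

We borrow Hermite's interpolation formula [10], partial balayage [11], and standard regularity and reflection arguments for obstacle problems (see [11], [12]). The main difficulty is the converse. Its natural dual certificate changes sign, and we handle this by enlarging the set of privacy constraints continuously.

## II. Problem Statement

Let the utility hypothesis $U$ be uniform on $\{0,1\}$, and let the privacy hypothesis $P$ take values in $\{1,\dots,m\}$. Given $(u,p)$, the sequence $X^n$ is i.i.d. Bernoulli$(q_{u,p})$. The $2m$ parameters are distinct, may depend on $n$, and satisfy $q_{0,p}<q_{1,p'}$ for all $p,p'$.

The management unit knows the parameters but not $(u,p)$. It maps $X^n$ randomly to $Y^n\in\{0,1\}^n$. A policy is *perfectly private* if $p_{Y^n|u,p}$ does not depend on $p$. Then $P-U-Y^n$ is a Markov chain for every prior of $P$ given $U$. Let $\alpha_n$ be the minimal error probability of a test on $U$ over all perfectly private policies.

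For $\chi\in\mathbb R^{n+1}$, write $\|\chi\|=\max_k|\chi_k|$ and

$$\mathcal B\chi(q)=\sum_{k=0}^n\chi_k\binom nk q^k(1-q)^{n-k}.$$

Let $\phi_k$ be the probability of deciding $1$ given $\sum_iX_i=k$. Since the unit may release the decision alone,

$$\alpha_n=\min\Big\{\tfrac12(c_0+1-c_1):\ \phi\in[0,1]^{n+1},\ \mathcal B\phi(q_{u,p})=c_u\ \text{for all }u,p\Big\}.\tag{1}$$

By Rolle's theorem and Lagrange interpolation, $\alpha_n<1/2$ if and only if $n\ge2m-1$.

*Remark 1.* The model in [1] also requires $0\le\frac1n\sum_i(y_i+z_i-x_i)\le s$ for an independent i.i.d. noise $Z^n$. Our converses remain valid under this constraint. If $Z$ is a nondegenerate Bernoulli variable and $s\ge1$, the unit can convey its decision by sorting $(1-z_i)_{i\le n}$ upwards or downwards. This is feasible, preserves perfect privacy, and fails only when $z^n$ is constant. Hence the thresholds below are unchanged, as are all error exponents not exceeding $-\log\max_zp_Z(z)$.

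## III. Error Exponent under Perfect Privacy

In this section, we characterize the asymptotic behaviour of (1). Logarithms are natural. We write $D(t\|x)$ for the binary divergence, $h$ for the binary entropy, and

$$r(x)=\frac{x}{1-x},\qquad \Phi(w)=\log(1+|w|)\quad(w\in\mathbb C).$$

### A. A Penalized Divergence

Finite sets $N_n$ in a fixed compact subset of $[0,1)$ have *profile* $\nu$ if $\frac1n\sum_{q\in N_n}\delta_q\to\nu$ weakly. We always assume that the mass $|\nu|$ is less than $1$.

A measure is *regular* if its support is an interval $[a',a]\subset(0,1)$, and it is either a point mass or dominates a positive multiple of Lebesgue measure there. The sets have *regular profile* if, in addition, their largest distance from $[a',a]$ tends to zero.

**Definition 1.** A subharmonic function $v$ on $\mathbb C$ is *admissible* for $\nu$ if $v\le\Phi$ and its Riesz measure $\Delta v/2\pi$ dominates the image of $\nu$ under $r$. Let $V_\nu$ be the largest admissible function, and put

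$$G_\nu(x)=\Phi(r(x))-V_\nu(r(x))\ge0.$$

For $\nu$ supported in a given interval $[0,a]$ and $t\in[a,1)$, define

$$E_\nu(t)=\sup_{a<x\le t}\big[D(t\|x)-G_\nu(x)\big]^+,\qquad \tau_\nu=\inf\{x\in(a,1):G_\nu(x)=0\},$$

with $\sup\emptyset=0$ and $\inf\emptyset=1$.

For $\nu=0$ we get $E_\nu(t)=D(t\|a)$. The penalty $G_\nu$ is nondecreasing and convex in $\nu$. Let $\bar\nu$ be the image of $\nu$ under $q\mapsto1-q$. For supports in $(0,1)$, the substitution $v(w)\mapsto v(1/w)+\log|w|$ gives $G_{\bar\nu}(1-x)=G_\nu(x)$.

**Lemma 1.** Write $V=V_\nu$, $G=G_\nu$, $S=r(\operatorname{supp}\nu)$, $\Omega=\{V<\Phi\}$, and $L(w)=\int\log|w-r(q)|\,d\nu(q)$.

(a) The function $V$ exists and is continuous off $S$. The set $\Omega$ is open, and $W=V-L$ is harmonic there. If $\nu$ is regular, then $S\subset\Omega$.

(b) The function $\theta\mapsto V(\varrho e^{i\theta})$ is even, and nondecreasing on $[0,\pi]$.

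(c) Let $\nu$ be regular with support $[a',a]$ and $\tau=\tau_\nu<1$. Then $\Omega$ is bounded, and $\{x\in(0,1):G(x)>0\}$ is an interval $(\tau',\tau)$. The slope $\kappa(x)=r(x)V'(r(x))$ has negative derivative on $(\tau',a')$ and on $(a,\tau)$. On the second interval it runs from $+\infty$ to $\tau$. If $\tau'>0$, it runs from $\tau'$ to $-\infty$ on the first. Moreover,

$$G(x)\ge D(\tau'\|x)\ \text{ on }(\tau',a'),\qquad G(x)\ge D(\tau\|x)\ \text{ on }(a,\tau).\tag{2}$$

### B. Asymptotic Error Exponent

The next two propositions supply the construction and the converse. They are proved in the appendix, together with Lemma 1.

**Proposition 1.** Let $N_n$ have profile $\nu$, let $x\in(0,1)$ stay at a distance bounded away from zero from $N_n$, and let $\epsilon>0$. For large $n$ there is a linear map $T$ on $\mathbb R^{n+1}$ such that

$$\mathcal B(T\chi)(q)=\mathcal B\chi(q)\,1_{\{q<x\}}\quad(q\in N_n),\qquad \|T\chi\|\le e^{n(G_\nu(x)+\epsilon)}\max_{0\le q\le x}\mathcal B|\chi|(q).$$

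**Proposition 2.** Let $N_n$ have regular profile $\nu$, with support $[a',a]$ and $\tau_\nu<1$, and let $\lambda>0$. Suppose that, along a subsequence, $\phi\in[0,1]^{n+1}$ and $\mathcal B\phi$ equals a constant $c\le e^{-n\lambda}$ on $N_n$. If $k/n\to t\in[a,1)$, then along that subsequence

$$\phi_k\le e^{-n(\lambda-E_\nu(t))+o(n)}.$$

For measures $\nu_0$ on $[0,a]$ and $\nu_1$ on $[b,1]$, where $0<a<b<1$, define

$$\Lambda(\nu_0,\nu_1)=\min_{a\le t\le b}\max\{E_{\nu_0}(t),E_{\bar\nu_1}(1-t)\}.\tag{3}$$

Both terms are continuous, being suprema of equi-Lipschitz functions. The first is nondecreasing and vanishes at $a$. The second is nonincreasing and vanishes at $b$. Hence both equal $\Lambda$ at some point $t^*$.

**Theorem 1.** Let $m/n\to\mu\in(0,1/2)$. Suppose the two parameter sets have regular profiles $\nu_0,\nu_1$ with supports $[a',a]$ and $[b,b']$, where $a<b$. Put $t_0=\tau_{\nu_0}$ and $t_1=1-\tau_{\bar\nu_1}$. Then

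$$\lim_{n\to\infty}\frac1n\log\frac1{\alpha_n}=\Lambda(\nu_0,\nu_1),\tag{4}$$

$$\lim_{n\to\infty}\frac1n\log\frac1{1/2-\alpha_n}=\min_{a\le x\le b}G_{\nu_0+\nu_1}(x).\tag{5}$$

The limit (4) is positive if and only if $t_0<t_1$. The limit (5) is positive if $t_0>t_1$.

*Proof.* **Step 1: lower bound in (4).** Let $0<\lambda<\Lambda$. Split each vector as $\chi=\chi^++\chi^-$, with the two parts supported on $k\ge nt^*$ and $k<nt^*$. Choose $x\in(a,t^*]$ with $D(t^*\|x)-G_{\nu_0}(x)>\lambda$. The Chernoff bound gives

$$\max_{q\le x}\mathcal B|\chi^+|(q)\le e^{-nD(t^*\|x)}\|\chi\|.$$

Proposition 1 therefore gives $T_0$ such that $\|T_0\chi^+\|\le e^{-n\lambda}\|\chi\|$ and $\mathcal B(\chi^+-T_0\chi^+)$ vanishes at every $q_{0,p}$. By symmetry there is a corresponding map $T_1$ for $\chi^-$ and the $q_{1,p}$.

The equation

$$\chi-T_0\chi^+-T_1\chi^-=\mathbf 1$$

has a solution with $\|\chi-\mathbf 1\|=O(e^{-n\lambda})$, by a Neumann series. Put $\psi=\chi^+-T_0\chi^+$, so that $\mathbf 1-\psi=\chi^--T_1\chi^-$. Then $\mathcal B\psi(q_{u,p})=u$, and $\eta=\|\psi-\mathbf 1^+\|=O(e^{-n\lambda})$. The test $\phi=(\psi+\eta\mathbf 1)/(1+2\eta)$ is feasible in (1) and has error at most $\eta$.

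**Step 2: lower bound in (5).** For an optimal $\phi$, consider the polynomial

$$F_n(w)=\frac{(1+w)^{n-1}}n(\mathcal B\phi)'\Big(\frac w{1+w}\Big)=\sum_{k<n}(\phi_{k+1}-\phi_k)\binom{n-1}kw^k.$$

It satisfies $|F_n|\le e^{n\Phi}$. By Rolle's theorem, $(\mathcal B\phi)'$ vanishes between consecutive parameters of each class. Thus every subharmonic limit of $\frac1n\log|F_n|$ is admissible for $\nu_0+\nu_1$.

For any $\epsilon>0$ and large $n$, we have $|c_1-c_0|\le\max_{[a-\epsilon,b+\epsilon]}|(\mathcal B\phi)'|$. Apply fact (H) of the appendix, and let $\epsilon\downarrow0$ using the lower semicontinuity of $G_{\nu_0+\nu_1}$. This gives the bound.

**Step 3: upper bound in (5).** Apply Proposition 1 to all $2m$ parameters with $x\in(a,b)$, and put $\psi=T\mathbf 1$. The feasible test $\frac12(\mathbf 1-\psi/\|\psi\|)$ gives

$$\tfrac12-\alpha_n\ge\tfrac14e^{-n(G_{\nu_0+\nu_1}(x)+\epsilon)}.$$

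The endpoints $a,b$ follow by taking limits, since $W$ is harmonic near their images and $L$ has the required one-sided limits by monotone convergence.

**Step 4: upper bound in (4).** Suppose $t_0>t_1$. Then $G_{\nu_0+\nu_1}\ge\max\{G_{\nu_0},G_{\nu_1}\}>0$ on $[a,b]$, so (5) is positive. Hence $\alpha_n\to1/2$, and Step 1 forces $\Lambda=0$.

Now suppose $t_0\le t_1$, so that Proposition 2 applies to both classes. If $\alpha_n\le\frac12e^{-n\lambda}$ infinitely often for some $\lambda>\Lambda$, then at $k=\lfloor nt^*\rfloor$ both $\phi_k$ and $1-\phi_k$ tend to zero. This contradiction proves (4).

Finally, $E_{\nu_0}(t)\ge D(t\|t_0)$ for $t>t_0$, while $E_{\nu_0}(t_0)=0$ by (2). The symmetric statements hold at $t_1$. Thus $\Lambda>0$ exactly when $t_0<t_1$. ∎

*Remark 2.* Steps 1 and 2 do not use regularity. Step 1 only needs $q_{0,p}\le a+o(1)$ and $q_{1,p}\ge b-o(1)$. Step 2 holds with $a=\max\operatorname{supp}\nu_0$ and $b=\min\operatorname{supp}\nu_1$.

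## IV. Optimal Management of the Least Favourable Sources

We now evaluate (3) for point masses and show that they are extremal. Write $\angle x=\arcsin\sqrt x$.

**Lemma 2.** Let $\nu=\mu\delta_a$ with $0<\mu<\min\{1,2(1-a)\}$. Then $\tau_\nu$ equals

$$\tau(a,\mu)=\begin{cases}\sin^2\big(\angle a+\angle(\mu/2)\big),&\mu\le2a,\\ 1-(1-\mu)(1-2a),&\mu>2a.\end{cases}\tag{6}$$

For $x\ge\tau_\nu$ we have $G_\nu(x)=0$. For $a<x\le\tau_\nu$ and $\mu\le2a$,

$$G_\nu(x)=D\big(\mu/2\,\big\|\,\sin^2(\angle x-\angle a)\big).\tag{7}$$

For $\mu>2a$, put $A=r(a)$ and $\gamma=(1-\mu)(1-A^2)$. The same range of $x$ is then parametrized by $\omega\in(-A,1]$ through

$$r(x)=\frac{(\omega+A)(1+A\omega)}\gamma-\omega,\qquad G_\nu(x)=\log\frac{\gamma\,(1+r(x))}{(\omega+A)^\mu(1+A\omega)^{2-\mu}}.\tag{8}$$

The first line of (6) is the familiar asymptotic position of the largest zero of a Krawtchouk polynomial of degree $\mu n/2$ (cf. [13]).

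**Lemma 3.** Let $a,\mu$ be as in Lemma 2, and let $|\nu|=\mu$.

(a) If $\operatorname{supp}\nu\subset[0,a]$ and $x>a$, then $G_\nu(x)\le G_{\mu\delta_a}(x)$.

(b) If $\operatorname{supp}\nu\subset[a,x]$, then $G_\nu(x)\ge G_{\mu\delta_a}(x)$.

Both lemmas are proved in the appendix. Extend (6) by $\tau(a,\mu)=1$ for $\mu\ge2(1-a)$. Let $\mu^*(a,b)$ be the solution of

$$\tau(a,\mu)+\tau(1-b,\mu)=1.\tag{9}$$

It is unique and lies in $(0,1/2)$, because $\tau(a,\cdot)$ is continuous, increases strictly from $a$ until it reaches $1$, and exceeds $1/2$ at $\mu=1/2$.

**Theorem 2.** Let $0<a<b<1$ and $m/n\to\mu\ge0$.

(i) If $\mu<\mu^*(a,b)$, then all parameter families with $q_{0,p}\le a$ and $q_{1,p}\ge b$ satisfy

$$\liminf_{n\to\infty}\frac1n\log\frac1{\alpha_n}\ge\Lambda(\mu\delta_a,\mu\delta_b)>0.$$

The limit exists and equals this bound if $q_{0,p}\to a$ and $q_{1,p}\to b$ uniformly in $p$.

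(ii) If $\mu>\mu^*(a,b)$, there is $c>0$ such that all parameter families in $[a-o(1),b+o(1)]$ satisfy $\alpha_n\ge\frac12-e^{-cn}$ for large $n$.

(iii) If $H^2(a,b)\le2\min\{a,1-b\}$, then $\mu^*(a,b)=H^2(a,b)$.

*Proof.* By weak compactness, it suffices to consider subsequences along which the parameters have limiting measures $\nu_0,\nu_1$.

(i) For $\mu>0$, Lemma 3(a) gives $\Lambda(\nu_0,\nu_1)\ge\Lambda(\mu\delta_a,\mu\delta_b)$. The bound follows from Remark 2. Positivity and equality follow from Theorem 1 and Lemma 2. For $\mu=0$, Remark 2 still applies, and (3) is the Chernoff information of Bernoulli$(a)$ and Bernoulli$(b)$. Equality then follows from [6].

(ii) Discarding parameters cannot increase $\alpha_n$. We may therefore assume that $\mu$ is so close to $\mu^*$ that $\mu<1/2$ and both terms in (9) are less than $1$. For $x$ in the closed interval between the two supports, Lemma 3(b) and its mirror image give

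$$G_{\nu_0+\nu_1}(x)\ge\max\{G_{\mu\delta_a}(x),G_{\mu\delta_b}(x)\}.$$

Since $\mu>\mu^*$, the right side has a positive minimum on $[a,b]$. Remark 2 gives the claim.

(iii) With the first line of (6), equation (9) reads $2\angle(\mu/2)=\angle b-\angle a$. Its solution is $\mu=1-\cos(\angle b-\angle a)=H^2(a,b)$. The assumption ensures that the first line applies to both terms. ∎

*Remark 3.* Part (i) holds for sources on any alphabet in $[0,1]$ whose mean is at most $a$ under $U=0$ and at least $b$ under $U=1$. The unit first replaces each $X_i$ by a Bernoulli$(X_i)$ bit. If the alphabet contains $0$ and $1$, Bernoulli sources belong to this class, so its least favourable exponent and threshold are those of Theorem 2.

## V. Numerical Example

Let $b=1-a$, $\beta=2\sqrt{a(1-a)}$, and $\mu\le\min\{2a,1-\beta\}$. By symmetry, $t^*=1/2$. Differentiating $D(\frac12\|x)-G_{\mu\delta_a}(x)$ with (7) gives $2\sqrt{x(1-x)}=\beta/(1-\mu)$ at the maximizer. Hence

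$$\Lambda=\log\frac{1-\mu}\beta-D\left(\frac\mu2\,\middle\|\,\sin^2\Big(\frac12\arcsin\frac\beta{1-\mu}-\frac12\arcsin\beta\Big)\right).$$

For $a=0.2$ and $b=0.8$, the values in nats are as follows.

| $\mu$ | 0 | 0.01 | 0.05 | 0.10 | 0.15 | 0.20 |
|---|---|---|---|---|---|---|
| $\Lambda$ | 0.223 | 0.195 | 0.122 | 0.062 | 0.021 | 0 |

Here the threshold is exactly five observations per value of the privacy hypothesis. Between two and five observations per value, the rank criterion permits a useful release, but its advantage over guessing is exponentially small.

The example in [1] takes its parameters from $[0.1,0.2]$ and $[0.75,0.9]$. We have $\mu^*(0.2,0.75)\approx0.1655$ and $\mu^*(0.1,0.9)=3/8$. Thus, however $m$ parameters are placed in each range, $\alpha_n\to0$ as $m\to\infty$ if $n\ge6.05m$, and $\alpha_n\to1/2$ if $n\le2.66m$.

## VI. Conclusion

We determined the error exponent of a perfectly private utility test for regular profiles and for the least favourable sources. In the latter case, hiding $o(n)$ values costs nothing in the exponent, and reliable testing ends at the explicit threshold (9). The limiting error probability at the threshold, and the exponent of a given family on a larger alphabet, remain open.

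## Appendix

Besides basic potential theory [14], we use the following fact [15, Thm. 4.1.9].

**(H)** Let $v_n$ be subharmonic on $\mathbb C$ and locally uniformly bounded above. Either $v_n\to-\infty$ locally uniformly, or a subsequence converges in $L^1_{\rm loc}$ to a subharmonic $v$. Under such convergence the Riesz measures converge as distributions, and $\limsup_n\sup_K(v_n-g)\le\sup_K(v-g)$ for every compact $K$ and continuous $g$.

### A. Proof of Lemma 1

(a) Fix $c_*$ with $L+c_*\le|\nu|\Phi$. The admissible functions are the functions $L+g\le\Phi$ with $g$ subharmonic. These $g$ are locally uniformly bounded above by the sub-mean inequality. Let $W\ge c_*$ be the upper semicontinuous regularization of their supremum. Then $L+W\le\Phi$ almost everywhere, hence everywhere. So $V=L+W$ exists and $\Omega$ is open.

Near a point of $\Omega$, semicontinuity gives a constant between $W$ and $\Phi-L$. Poisson modification of $W$ on a small disc therefore preserves admissibility. By maximality, $W$ is harmonic there.

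Next take a disc of radius $\varrho$ about $w_0\notin S$ that avoids $S$. Let $\ell$ be affine with $|\Phi-\ell|\le\eta$ on the disc. The Poisson modification $\tilde V$ is at most $\ell+\eta$ there, so $\tilde V-2\eta$ is admissible and

$$\tilde V-2\eta\le V\le\tilde V.$$

Letting $\varrho\downarrow0$ proves continuity. If also $w_0\ne0$ and $V(w_0)=\Phi(w_0)$, we may take $\eta=O(\varrho^2)$. Harnack's inequality for $\ell+\eta-\tilde V$ then gives

$$\Phi(w)-V(w)=O(|w-w_0|^2).\tag{10}$$

If $\nu$ is regular and $w_0\in S$, Jensen's formula shows that the mean of $V$ on a small circle of radius $\varrho$ about $w_0$ is at least $V(w_0)+c\varrho$, with $c>0$. The mean of $\Phi$ is $\Phi(w_0)+O(\varrho^2)$. Hence $w_0\in\Omega$.

(b) Evenness follows from maximality. Let $\sigma$ be the reflection in a nonreal line through $0$. Keep $V$ on the closed half-plane containing the positive axis, and replace it by $\max\{V,V\circ\sigma\}$ on the other half. The new function is at least $V$ and equals $V$ on the line, so it is subharmonic. It is at most $\Phi$, and it retains the Riesz mass on $(0,\infty)$ and any logarithmic pole at $0$. By maximality it equals $V$. For $0\le\theta<\theta'\le\pi$, apply this to the line of angle $(\theta+\theta')/2$.

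(c) If $G(x)=0$, then (b) gives $V=\Phi$ on $|w|=r(x)$. Replacing $V$ by $\Phi$ on the side of this circle not containing $S$ preserves admissibility. This proves the first assertion.

Since $W$ is harmonic near $S$, regularity gives

$$\kappa(x)=\int\frac{r(x)\,d\nu(q)}{r(x)-r(q)}+O(1)\to\pm\infty$$

as $x\downarrow a$ and $x\uparrow a'$, respectively.

Near a positive point of $\Omega\setminus S$, the function $\partial_\theta V$ is harmonic, zero on the axis, and nonnegative above it. It is not identically zero, because analyticity would then make $\kappa$ constant on the whole interval. Hopf's lemma gives $\partial_\theta^2V>0$ on the axis. By harmonicity, $\kappa'<0$, so $V(r)$ is concave in $\log r$ on both intervals.

The finite limits of $\kappa$ now follow from (10). Inequalities (2) follow from the monotonicity of $\kappa$ and the identity

$$D(t\|x)-G(x)=V(r(x))-t\log r(x)-h(t).\tag{11}$$

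In the remaining case $\tau'=0$, the function $V(r)$ is concave in $\log r$ and bounded below as $r\downarrow0$. It is therefore nonincreasing on $(0,r(a'))$, and hence at most $\Phi(0)=0$. This is the first inequality in (2). ∎

### B. Proof of Proposition 1

Put $\varrho=r(x)$ and take a small $\eta>0$. We first construct a polynomial $R$ of degree at most $n$ that vanishes on $r(N_n)$ and satisfies

$$|R|\le e^{n(\Phi+O(\eta))}\ \text{ on }\mathbb C,\qquad |R|\ge e^{n(V(\varrho)-O(\eta))}\ \text{ on }|w|=\varrho.\tag{12}$$

Let $\tilde W$ be the Poisson modification, in the annulus $||w|-\varrho|<\eta$, of

$$\max\big\{(1-\eta)W+\eta c_*,\ (1-\eta/2)(1-|\nu|)\log|w|+c_*\big\}.$$

Then $L+\tilde W\le\Phi+2\eta$. By Lemma 1(b), $L+\tilde W\ge V(\varrho)-O(\eta)$ on the circle.

The second term in the maximum dominates near infinity. Hence $\tilde W=c+\int\log|w-s|\,d\sigma(s)$, where $\sigma$ has compact support off the circle and mass less than $1-|\nu|$. Choose points $s_i\in\operatorname{supp}\sigma$ with $\frac1n\sum_i\delta_{s_i}\to\sigma$, and put

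$$R(w)=e^{nc}\prod_{q\in N_n}(w-r(q))\prod_i(w-s_i).$$

Then $\frac1n\log|R|\to L+\tilde W$ in $L^1_{\rm loc}$ and uniformly on the circle. The upper bound in (12) holds on a large disc by (H). Outside that disc it follows from the maximum principle for $R(w)/w^n$.

Let $F(w)=\sum_k\chi_k\binom nkw^k$ and $M=\max_{q\le x}\mathcal B|\chi|(q)$. Then $|F|\le Me^{n\Phi}$ for $|w|\le\varrho$. Hermite's formula

$$\Psi(w)=\frac1{2\pi i}\oint_{|s|=\varrho}\frac{F(s)}{R(s)}\,\frac{R(s)-R(w)}{s-w}\,ds$$

defines a polynomial of degree less than $n$. Off the circle,

$$\Psi(w)=F(w)1_{\{|w|<\varrho\}}-\frac{R(w)}{2\pi i}\oint_{|s|=\varrho}\frac{F(s)\,ds}{R(s)(s-w)}.$$

The last term vanishes on $r(N_n)$. By (12),

$$|\Psi(w)|\le Me^{n(\Phi(w)+G(x)+O(\eta))}$$

whenever $||w|-\varrho|\ge1/n$. The maximum principle extends this to the remaining annulus, where $e^{n\Phi}$ varies by at most a factor $e^2$.

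Write $\Psi=\sum_k\psi_k\binom nkw^k$. Cauchy's estimate and $\inf_{y>0}(1+y)^ny^{-k}\le(n+1)\binom nk$ give $\|\psi\|\le Me^{n(G(x)+O(\eta))}$. Take $T\chi=\operatorname{Re}\psi$ with $\eta$ small enough. ∎

### C. Proof of Proposition 2

**Step 1: a two-sided rate function.** Let $J=[\tau',\tau]$. For $t\in[0,1]\setminus J$, let $x_t$ solve $\kappa(x_t)=t$, with $x_t\in(a,\tau)$ if $t>\tau$ and $x_t\in(\tau',a')$ if $t<\tau'$. Put $\hat E(t)=D(t\|x_t)-G(x_t)$ there, and $\hat E=0$ on $J$.

By Lemma 1(c) and (11), $\hat E$ is continuous and equals $E_\nu$ on $[a,1)$. Off $J$ we have $\hat E'(t)=\log r(t)-\log r(x_t)$. Consequently,

$$\hat E(t)=o(\operatorname{dist}(t,J))\quad\text{as }t\to J,\tag{13}$$

$$\hat E(t)\le D(t\|a)-D(\tau\|a)\ \ (t>\tau),\qquad \hat E(t)\le D(t\|a')-D(\tau'\|a')\ \ (t<\tau').\tag{14}$$

**Step 2: a signed certificate.** Discard one point if necessary, so that $|N_n|$ is odd. We construct $f\in\mathbb R^{n+1}$ with three properties.

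1. $\sum_kf_k\chi_k=0$ whenever $\mathcal B\chi$ vanishes on $N_n$.
2. $\sum_k|f_k|\le e^{o(n)}$.
3. If $k/n\to t\notin J$ along a subsequence, then $f_k$ is eventually positive and equals $e^{-n\hat E(t)+o(n)}$.

On a disc about $0$ containing $\overline\Omega$, write $W=\operatorname{Re}g+\int\log|w-s|\,d\sigma(s)$. Here $g$ is analytic and real on the axis, and $\sigma$ is symmetric and supported off $\Omega$. Approximate $\sigma$ by conjugate pairs of points in its support, each point having mass $1/n$, and put

$$R(w)=e^{ng(w)}\prod_i(w-s_i)(w-\bar s_i)\prod_{q\in N_n}(w-r(q)).$$

Then $\frac1n\log|R|\to V$ locally uniformly on $\Omega\setminus S$.

For $\epsilon>0$, let $\Omega'$ be a polygonal neighbourhood of the compact set $S\cup\{\Phi-V\ge\epsilon\}$, with closure in $\Omega$. For large $n$, define

$$f_k=\binom nk\sum_{q\in N_n}\frac{r(q)^k}{R'(r(q))}=\binom nk\frac1{2\pi i}\oint_{\partial\Omega'}\frac{w^k}{R(w)}\,dw.$$

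The first expression is independent of $\epsilon$ and gives property 1. The second gives property 2, since $|R|\ge e^{n(\Phi-2\epsilon)}$ on $\partial\Omega'$.

For property 3, first let $t>\tau$, and choose $2\epsilon<G(x_t)$. Since $\kappa'(x_t)\ne0$, there are real $\varrho_n\to r(x_t)$ with $\varrho_nR'(\varrho_n)/R(\varrho_n)=k$. Replace $\Omega'$ by $\Omega'\cap\{|w|<\varrho_n\}$, which contains the same poles.

On the remaining part of $\partial\Omega'$, the integrand is at most $e^{2n\epsilon}\varrho_n^k(1+\varrho_n)^{-n}$ in modulus, because $x_t<t$. This is exponentially smaller than $\varrho_n^k/R(\varrho_n)$. The circular arcs away from $\theta=0$ are also exponentially smaller, by Lemma 1(b) and $d:=\partial_\theta^2V(r(x_t))>0$. Near $\theta=0$,

$$\frac{w^k}{R(w)}=\frac{\varrho_n^k}{R(\varrho_n)}\exp\Big(-\tfrac n2(d+o(1))\theta^2+O(n|\theta|^3)\Big).$$

Laplace's method gives

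$$f_k=(1+o(1))\binom nk\frac{\varrho_n^{k+1}}{|R(\varrho_n)|\sqrt{2\pi nd}},\tag{15}$$

and (11) identifies the exponent.

For $t<\tau'$, use $\Omega'\cap\{|w|>\varrho_n\}$ and $x_t>t$. The circle is now traversed clockwise, and $R(\varrho_n)<0$ because $|N_n|$ is odd. The two signs cancel, so (15) holds again.

**Step 3: varying the constraints.** For $0<s\le1$, let $J_s=[\tau'_s,\tau_s]$ and $\hat E_s$ correspond to $s\nu$, and put $J_0=[a',a]$. We claim that $J_s$ grows continuously on $[0,1]$.

For $x\notin[a',a]$, the function $s\mapsto G_{s\nu}(x)$ is finite, nonnegative and convex on $[0,1/|\nu|)$, and zero at $0$. It is therefore continuous and nondecreasing on $[0,1]$. This gives monotonicity and left continuity of $J_s$.

If the right endpoint were not right continuous at $s$, there would be $x,y$ with $\tau_s<x<y<\tau_{s'}$ for all $s'>s$. By (2), $G_{s'\nu}(x)\ge D(y\|x)>0$, contradicting $G_{s'\nu}(x)\to G_{s\nu}(x)=0$. The left endpoint is treated in the same way.

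**Step 4: propagation of the bound.** Along the given subsequence, define

$$\Gamma(t)=\lim_{\eta\downarrow0}\limsup_n\max_{|k/n-t|<\eta}\frac1n\log^+(e^{n\lambda}\phi_k),\qquad M(s)=\max_{J_s}\Gamma.$$

The function $\Gamma$ is bounded and upper semicontinuous. It vanishes on $[a',a]$, since each point there is approached by $q\in N_n$ and $\phi_k\binom nkq^k(1-q)^{n-k}\le c$. Hence $M(0+)=0$.

Apply Step 2 to subsets of $N_n$ with profile $s\nu$. Property 1 gives $\sum_jf_j\phi_j=c\sum_jf_j$. Let $O$ be an open neighbourhood of $J_s$. By property 3 and compactness, $f_j>0$ for all $j/n\notin O$ once $n$ is large. Since $\phi\ge0$, every $k$ with $k/n\notin O$ satisfies

$$f_k\phi_k\le e^{o(n)}\Big(c+\max_{j/n\in O}\phi_j\Big).$$

Shrinking $O$ gives

$$\Gamma(t)\le M(s)+\hat E_s(t)\qquad(0\le t\le1).\tag{16}$$

Thus $0\le M(s')-M(s)\le\max_{J_{s'}}\hat E_s$ for $s<s'$. By (14) and Step 3, $M$ is continuous. By (13), it has right derivative zero with respect to the continuous, strictly increasing parameter $s+|J_s|$. Hence $M$ is constant, and $M(1)=M(0+)=0$. Inequality (16) at $s=1$ is the claim. ∎

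### D. Proof of Lemma 2

Put $A=r(a)$. In each case we construct a bounded Jordan domain $K\ni A$ and a function $v\le\Phi$ on it. The function $v-\mu\log|w-A|$ will be harmonic, and $v$ will agree with $\Phi$ to first order on $\partial K\setminus\{0\}$. Its extension by $\Phi$ is then admissible, the point $0$ being removable. The maximum principle on $K$ shows that this extension is $V_\nu$.

Let $\mu\le2a$. Put $\xi=\sqrt w$ and

$$Q=\frac{|\xi-\sqrt A|^2}{(1+|\xi|^2)(1+A)},\qquad\text{so that}\qquad 1-Q=\frac{|1+\sqrt A\,\xi|^2}{(1+|\xi|^2)(1+A)}.$$

The set $\{Q<\mu/2\}$ is the disc whose diameter has endpoints $\tan(\angle a\pm\angle(\mu/2))$. It lies in $\operatorname{Re}\xi>0$. Let $K$ be its image under squaring, and let

$$v=\Phi-D(\mu/2\,\|\,Q)=\mu\log|\xi-\sqrt A|+(2-\mu)\log|1+\sqrt A\,\xi|+\text{const}.$$

The two expressions show all the required properties. On the positive axis, $Q=\sin^2(\angle x-\angle a)$.

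Let $\mu>2a$, so that $A<1$. Define $w(\omega)$ by the first formula in (8). On $|\omega|=1$,

$$\frac w\omega=\frac{|1+A\omega|^2}\gamma-1\ge\frac{1-2a}{1-\mu}-1>0.$$

So $\arg w=\arg\omega$ there, and $w$ maps the unit disc conformally onto a Jordan domain $K$. It preserves upper halves, and $w(-A)=A$. Put

$$v=\mu\log|\omega+A|+(2-\mu)\log|1+A\omega|-\log\gamma.$$

Then $v=\Phi$ on $\partial K$. In polar coordinates $w=\varrho e^{i\theta}$, differentiation gives

$$\varrho\,\partial_\varrho v-i\,\partial_\theta v=\frac w{w+\omega}=1-\frac\gamma{1+A^2+A(\omega+1/\omega)}.\tag{17}$$

On $\partial K$ this equals $\varrho/(1+\varrho)$, so the gradients of $v$ and $\Phi$ agree.

On the negative axis in $K$, (17) equals $\varrho/(\varrho+|\omega|)\ge\varrho/(1+\varrho)$. Integrating out to the boundary gives $v\le\Phi$ there. In the upper half of $K$, (17) has negative imaginary part, so $\partial_\theta v>0$. Following a circular arc until it meets $\partial K$ or the negative axis gives $v\le\Phi$ throughout, strictly on the positive axis.

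In both cases, (6)–(8) are read off along the positive axis. ∎

### E. Proof of Lemma 3

Write $V=V_{\mu\delta_a}$ and $G=G_{\mu\delta_a}$.

(a) For $q\le a$, put $c=(1-a)/(1-q)\le1$ and

$$v_q(w)=V\big((w+1-c)/c\big)+\log c.$$

This function has Riesz mass at least $\mu$ at $r(q)$. It is at most $\Phi$, because $c+|w+1-c|\le1+|w|$. Also,

$$\Phi(r(x))-v_q(r(x))=G\big(1-c(1-x)\big)\le G(x),$$

since $G$ is nonincreasing on $(a,1)$ by Lemma 1(c). The average $\mu^{-1}\int v_q\,d\nu(q)$ is admissible for $\nu$, which proves the claim.

(b) We may assume $a<x<\tau(a,\mu)$. Let $g_K$ be the Green function of the domain in Lemma 2. The function $V+\mu g_K(\cdot,r(a))$ is harmonic on $K$ with boundary values $\Phi$. By the maximum principle,

$$V_\nu+\int g_K(\cdot,r(q))\,d\nu(q)\le V+\mu g_K(\cdot,r(a)).$$

By symmetry, $K\cap\mathbb R$ is a hyperbolic geodesic. Hence $g_K(r(x),r(q))\ge g_K(r(x),r(a))$ for $a\le q\le x$, and so $V_\nu(r(x))\le V(r(x))$. ∎
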